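# The Price of Outcome-Only Verification in Tree Search: A Fourth-Root Scaling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model builds a sample through a sequence of choices, and test-time search explores the tree of those choices. Often only finished samples can be scored. How much reward can $Q$ such scores buy? We answer this question for trees with independent Gaussian edge rewards. These include the continuous random energy model (CREM) of depth $N$, for which Addario-Berry and Maillard gave an essentially quadratic algorithm without a matching lower bound. First, we prove that on every such tree, no adaptive algorithm gains more than $7Q^{1/4}$ standard deviations in expectation. Stepwise selection attains this rate on the CREM. Second, we show that reaching any positive level below the algorithmic threshold of the CREM takes $\Theta(N^2)$ leaf queries, whereas linearly many queries suffice when partial paths can be scored. Third, for equal variances we give simulations in both directions showing that one score of a partial path is worth order $N$ scores of finished paths. Consequently, coming within $\varepsilon N$ of the optimum costs $N^2\exp\{(1+o(1))\pi\sqrt{b/(2\varepsilon)}\}$ leaf queries, where $b=\sqrt{2\log 2}$. The analysis extends to noisy scores of partial paths.

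**Key words:** test-time search; outcome verification; query complexity; continuous random energy model; effective conductance

## 1 Introduction

Search improves the output of a generative model by producing several continuations of a partial sample and pursuing the promising ones. The search is guided by a verifier. A *process* verifier scores partial samples (Lightman et al., 2023), while an *outcome* verifier scores only finished ones (Cobbe et al., 2021). An outcome verifier can stand in for a process verifier, because the scores of many completions of a partial sample can be averaged. Monte Carlo tree search does this adaptively, and it reuses every completion at all of its ancestors (Kocsis and Szepesvári, 2006). How much such reuse can save is a basic question about the cost of search.

The standard average-case model of search is a tree with independent random rewards on its edges (Karp and Pearl, 1983). With Gaussian rewards, the values at the leaves form the CREM (Bovier and Kurkova, 2004). Addario-Berry and Maillard (2020) identified a threshold $x_*$ for this model. When internal vertices can be queried, a leaf of value $xN$ can be found with $O(N)$ queries if $x<x_*$, and requires exponentially many if $x>x_*$. In their Section 4 they ask what can be achieved from the leaves alone, and they sketch an algorithm with $N^{2+o(1)}$ queries. To our knowledge, no superlinear lower bound was known below the threshold.

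We show that the quadratic cost is necessary, and we determine the trade-off at all smaller budgets. The difficulty is that a single leaf carries a little information about every edge above it. A bound on total information therefore cannot distinguish outcome queries from process queries. Our argument instead measures how strongly the information can be concentrated on individual edges.

Our contributions are as follows.

First, we prove a fourth-root law. It limits all adaptive algorithms on all Gaussian reward trees, whatever the branching and the variances, and it is attained up to a constant (Theorem 1 and Proposition 1).

Second, we determine the leaf-query complexity of the CREM below its threshold (Theorem 2).

Third, we compare the two kinds of query by simulation and obtain the exact exponent of the cost near the optimum (Theorems 3 and 4).

### 1.1 Related Literature

*Search in random trees.* Karp and Pearl (1983), Aldous (1992) and Pemantle (2009) study algorithms that observe edge rewards. Bérard and Gouéré (2010) determine the speed of beam search, using estimates of Gantert et al. (2011). Legrand and Maillard (2024) analyze beam search near the CREM threshold. These works all allow access to internal vertices. Our search procedure is a variant of the averaging algorithm of Addario-Berry and Maillard (2020), so the main novelty lies in the converse results.

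*Outcome and process feedback.* Jia et al. (2025) show, under coverage assumptions, that the two kinds of supervision are statistically equivalent in reinforcement learning up to polynomial factors in the horizon. We identify the exact polynomial factor in a model of search. Hennig et al. (2010) use Gaussian trees as priors for inference from rollouts.

*Information and electrical networks.* The bias of an adaptively selected statistic can be bounded by mutual information (Russo and Zou, 2016), which does not separate our two models. The link between conductance and estimation on trees is classical; see Evans et al. (2000). Our tail bound uses the coordinatewise coupling of Talagrand (1996).

*Organization.* Section 2 defines the model and Section 3 states the results. Section 4 describes the search procedure, and Section 5 concludes. The proofs are in Appendices A and B.

## 2 Model and Problem Formulation

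### 2.1 Gaussian Reward Trees

We identify each non-root vertex with the edge above it. We write $u\le v$ if $u$ is a non-root vertex on the path from the root to $v$, and $|u|$ for the depth of $u$.

**Definition 1** (Gaussian reward tree.) On a finite rooted tree, let $\xi_u$ be independent standard Gaussian variables, and set $X_v=\sum_{u\le v}\sigma_u\xi_u$. The numbers $\sigma_u\ge0$ are known, and every leaf $v$ has the same total variance $\sum_{u\le v}\sigma_u^2=S$.

The CREM is the following special case. The tree is binary of depth $N$, with vertices written as binary strings. An edge at level $k$ has variance $\sigma_k^2=N\int_{(k-1)/N}^{k/N}a(t)\,dt$, where $a\ge0$ is Riemann integrable and $\int_0^1a=1$. Thus $S=N$. We put
$$
\alpha=\sup a,\qquad b=\sqrt{2\log2},\qquad x_*=b\int_0^1\sqrt{a(t)}\,dt .
$$
The *homogeneous* tree has $a\equiv1$. In that case $x_*=b$, and the best leaf has value $(b+o(1))N$.

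### 2.2 Queries and Budget

**Definition 2** (Queries.) An *outcome query* returns $X_v$ at a leaf $v$. A *process query* returns $X_u$ at an arbitrary vertex $u$. An *increment query* returns $\sigma_u\xi_u$, and so costs at most two process queries.

Algorithms may be adaptive and randomized, and only their queries are charged. A process algorithm is *local* if it queries a vertex only after querying its parent. Beam search is local.

**Definition 3** (Value and complexity.) The value $V(Q)$ is the supremum of $\mathbb E\max_{i\le Q}X_{v_i}$ over algorithms making outcome queries $v_1,\dots,v_Q$. For the CREM, $Q_N(x)$ is the least number of outcome queries with which some algorithm finds a leaf of value at least $xN$ with probability at least $1/2$.

## 3 Analysis of Outcome-Only Search

### 3.1 The Fourth-Root Law

**Theorem 1** (Universal upper bound.) *For every Gaussian reward tree and every $Q\ge1$,*
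$$
V(Q)\le7\sqrt S\,Q^{1/4}.
$$
*Moreover, every algorithm making $Q$ outcome queries satisfies, for all $t\ge0$,*
$$
\mathbb P\Big(\max_{i\le Q}X_{v_i}\ge V(Q)+t\sqrt S\Big)\le e^{-t^2/2}. \tag{1}
$$

The proof, in Appendix A, treats the queried paths as an electrical network with resistances $\sigma_u^2$. What is known about an edge is limited by the conductance below it. Conductances add at branch points, and along an edge they decay according to $C'=-C^2$. The budget therefore bounds a weighted sum of squared conductances over the entire explored tree. This controls the fourth powers of all posterior means at once, and Hölder's inequality gives the exponent $1/4$.

**Proposition 1** (Attainability.) *For the CREM and every $Q\ge2$,*
$$
\tfrac1{22}\min\big\{\sqrt N\,Q^{1/4},\,N/\sqrt\alpha\big\}\le V(Q)\le\min\big\{7\sqrt N\,Q^{1/4},\,bN\big\}.
$$

The exponent has a simple interpretation as a budget allocation. Split the path into $k$ blocks of equal variance, and keep the better of two candidates in each. Every block gains order $\sqrt{S/k}$, so the total gain is of order $\sqrt{Sk}$. Comparing two candidates takes order $k$ completions, so the total cost is of order $k^2$. Theorem 1 shows that backtracking and reuse of completions improve this trade-off by at most a constant factor.

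### 3.2 Query Complexity of the CREM

**Theorem 2** (Quadratic complexity below the threshold.) *Fix $0<x<x_*$. Then $Q_N(x)=\Theta(N^2)$. More precisely:*

1. *Every algorithm making at most $(x/14)^4N^2$ outcome queries finds a leaf of value at least $xN$ with probability at most $e^{-x^2N/8}$.*
2. *For some $C=C(a,x)$, an algorithm with $\lceil CN^2\rceil$ outcome queries finds such a leaf with probability tending to one. If $x\le1/(44\sqrt\alpha)$, one can take $C=(44x)^4$.*

For small $x$, the complexity is thus $x^4N^2$ up to absolute constants.

### 3.3 The Exchange Rate Between Verifiers

In this subsection the tree is homogeneous. Let $W(M)$ be the supremum of the expected value of a leaf output after at most $M$ increment queries.

**Theorem 3** (Two-way simulation.) *There is an absolute constant $C$ such that the following hold for $\varepsilon\in(0,1)$ and $N\ge N_0(\varepsilon)$.*

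1. *Using at most $C\varepsilon^{-4}MN$ outcome queries, one can run any local process algorithm with $M$ queries on a tree $\widetilde X$ that has the same law as $X$ and satisfies $\mathbb E\max_{|v|=N}|\widetilde X_v-X_v|\le\varepsilon N$.*
2. *For every $q\ge1$,*
$$
V(qN^2)\le W\big(C\varepsilon^{-10}\log^4(eq/\varepsilon)\,qN\big)+7\varepsilon N .
$$

Both simulations lose only polynomial factors in the accuracy. They are therefore precise enough to determine the exponential growth of the cost near the optimum.

**Theorem 4** (Cost near the optimum.) *Let $L_\varepsilon=\pi\sqrt{b/(2\varepsilon)}$. For every $\delta>0$, all sufficiently small $\varepsilon>0$, and all $N\ge N_0(\varepsilon,\delta)$,*
$$
N^2e^{(1-\delta)L_\varepsilon}\le Q_N(b-\varepsilon)\le N^2e^{(1+\delta)L_\varepsilon}.
$$

Theorems 3 and 4 are proved in Appendix B. The constant in $L_\varepsilon$ is the one that governs beam search with process queries. The new content is that the factor $N^2$ multiplies this exponential cost, for every outcome algorithm.

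### 3.4 Extension to Noisy Process Verifiers

Suppose that a query at any vertex $u$ returns $X_u$ plus independent Gaussian noise of variance $\nu\ge0$.

**Proposition 2** (Noisy process queries.) *Let $\kappa=\min\{Q,\sqrt{QS/\nu}\}$. On every Gaussian reward tree, a leaf output after $Q$ such queries has expected value at most $3\sqrt{S\kappa}$. On the CREM, expected value $\sqrt{S\kappa}/30$ is attainable whenever $8\le\kappa\le N/\alpha$.*

Taking $\nu=0$ gives the last row of Table 1. Taking $\nu=S$ shows that, up to constants, an outcome verifier is as useful as a process verifier whose noise has the variance of the whole reward.

**Table 1.** Queries needed to gain $z$ standard deviations on the CREM, for $1\ll z\ll\sqrt N$.

| Method | Queries |
|---|---|
| Best of uniformly sampled leaves | $e^{\Theta(z^2)}$ |
| Optimal search with outcome queries | $\Theta(z^4)$ |
| Optimal search with process queries | $\Theta(z^2)$ |

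## 4 The Search Algorithm

The procedure evaluates a candidate under one of its children and continues under the other. This keeps the remaining tree independent of all earlier decisions.

**Algorithm 1** (Block selection with held-out subtrees.) The inputs are an integer $n=2^g$ and consecutive blocks of levels, each followed by one spare level. Start at the root, and do the following for each block.

1. Choose candidates among the descendants of the current vertex at the end of the block.
2. For each candidate $u$, average the values of the $n$ leaves $u\,0\,s\,1\cdots1$ with $s\in\{0,1\}^g$. If too few levels remain, average all leaves below $u0$.
3. Move to $u1$, where $u$ is the candidate with the largest average.

After the last block, query and return any leaf below the current vertex.

For a candidate $u$ at depth $k$, the average equals $X_u$ plus a centered Gaussian error of variance
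$$
\sum_{j=1}^{N-k}\sigma_{k+j}^2\,2^{-\min(j-1,g)}\le2\alpha+S/n. \tag{2}
$$
The errors of different candidates are independent of each other and of the candidates' values. No query has passed through the vertex reached in step 3. Hence the gains in different blocks are independent, and the remaining edges of the returned path contribute independent centered Gaussians.

## 5 Concluding Remarks

On Gaussian reward trees, the best rate for outcome-only search is the fourth root of the budget, compared with the square root for exact process scores. The quadratic algorithm for the CREM is therefore optimal in order.

The proofs use independent Gaussian increments, and they do not cover the Bernoulli rewards of Karp and Pearl. Theorems 3 and 4 are proved only for the homogeneous tree. We have not determined the best constant in Theorem 1.

## Appendix A: Proofs of the Results in Sections 3.1, 3.2 and 3.4

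We begin with adaptive linear observations $\langle p_1,\xi\rangle,\langle p_2,\xi\rangle,\dots$ of a standard Gaussian vector $\xi$. We condition throughout on the internal randomness of the algorithm.

Let $\Pi_t$ be the orthogonal projection onto the span of $p_1,\dots,p_t$. Let $e_t$ be the $t$-th Gram–Schmidt vector, with $e_t=0$ if the span does not grow, and put $Z_t=\langle e_t,\xi\rangle$. The vector $e_t$ is determined by the first $t-1$ answers, and $Z_t$ is determined by the first $t$ answers.

By induction on $t$, the conditional law of $\xi$ given $t$ answers is $\mathcal N(\Pi_t\xi,I-\Pi_t)$. In particular, $Z_t$ is conditionally standard Gaussian when $e_t\ne0$. For a coordinate $u$, define
$$
m_u(t)=(\Pi_t\xi)_u=\sum_{i\le t}e_i(u)Z_i,\qquad c_u(t)=(\Pi_t)_{uu}=\sum_{i\le t}e_i(u)^2 .
$$

**Lemma 1** (Posterior means.) *Let $(m,c)$ be the value of $(m_u,c_u)$ at a bounded stopping time.*

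1. *$\mathbb Em^4\le36\,\mathbb Ec^2$.*
2. *If $\lambda,\varepsilon>0$, $c\le\lambda^{-2}$ almost surely, and $\lambda\varepsilon\ge4$, then $\mathbb E(m-\varepsilon)_+\le12\lambda^3e^{-\lambda\varepsilon}\,\mathbb Ec^2$.*

*Proof.* Each increment of $m_u$ is conditionally centered Gaussian, with variance equal to the predictable increment of $c_u$. Hence $m^2-c$, $m^4-6m^2c+3c^2$ and $e^{-\lambda^2c/2}\cosh(\lambda m)$ are martingales. The second gives
$$
\mathbb Em^4\le6\,\mathbb Em^2c\le6(\mathbb Em^4\,\mathbb Ec^2)^{1/2}.
$$
This proves part 1, and it also gives $\mathbb Em^2c\le6\,\mathbb Ec^2$.

For part 2, put $z=\lambda m$, $y=\lambda^2c/2\le1/2$ and $F(z)=\cosh z-1-z^2/2\ge0$. Using $e^{-y}\ge1-y$ and $\mathbb Ez^2/2=\mathbb Ey$,
$$
\mathbb E\,e^{-y}F(z)=1-\mathbb Ee^{-y}-\tfrac12\mathbb E\,e^{-y}z^2\le\tfrac12\mathbb E\,yz^2\le\tfrac32\lambda^4\,\mathbb Ec^2 .
$$
Thus $\mathbb EF(z)\le3\lambda^4\mathbb Ec^2$. For $z\ge\lambda\varepsilon\ge4$ we have $F(z)\ge e^z/4$ and $z-\lambda\varepsilon\le e^{z-\lambda\varepsilon}$. Therefore $(m-\varepsilon)_+\le4\lambda^{-1}e^{-\lambda\varepsilon}F(z)$. ∎

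We now turn to outcome queries. After contracting edges of zero variance, we may assume that every $\sigma_u>0$. A query at $v$ observes $\langle p_v,\xi\rangle$, where $p_v(u)=\sigma_u\mathbf 1\{u\le v\}$.

The *explored tree* is the union of the queried paths. Give its edge $u$ the resistance $\sigma_u^2$. Let $C_u$ be the effective conductance between the vertex $u$ and the queried leaves below it, with $C_u=\infty$ at a queried leaf. Let $C_u^+=(\sigma_u^2+C_u^{-1})^{-1}$. Off the explored tree, put $C_u=C_u^+=0$. At an internal vertex, $C_u$ is the sum of $C_w^+$ over its children $w$. These quantities can only increase as queries are added.

Let $s_u$ be the total variance from $u$ down to a leaf. We regard the edge $u$ as occupying the interval of heights $I_u=(s_u,s_u+\sigma_u^2]$.

**Lemma 2** (Conductance budget.) *After any $Q$ outcome queries:*

1. *$c_u\le\sigma_u^2C_u^+$ for every $u$.*
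2. *$\sum_{u:\,s_u\ge r}\sigma_u^2(C_u^+)^2\le Q/r$ for every $r>0$.*
3. *$\sum_u(C_u^+)^2\int_{I_u}s^2\,ds\le2QS$.*

*Proof.* *Part 1.* The claim is immediate at queried leaves and off the explored tree. For any other $u$, hold the vertex $u$ at voltage one and the queried leaves below it at voltage zero. Let $d_w$ be the voltage drop along an explored edge $w$ below $u$.

Define $f_u=1/\sigma_u$, let $f_w=-d_w/\sigma_w$ on those edges, and let $f$ vanish elsewhere. The drops along each path sum to one, so $f$ is orthogonal to every queried $p_v$. Also $\|f\|^2=\sigma_u^{-2}+C_u$. Hence
$$
1-c_u=\|(I-\Pi_Q)\mathbf 1_u\|^2\ge\frac{f_u^2}{\|f\|^2}=\frac1{1+\sigma_u^2C_u}=1-\sigma_u^2C_u^+ .
$$

*Parts 2 and 3.* For an explored edge $u$ and $s\in I_u$, let $C_u(s)=(s-s_u+C_u^{-1})^{-1}$. Then $C_u(s)\ge C_u^+$ and $C_u'(s)=-C_u(s)^2$. Let $J(s)$ be the sum of $C_u(s)$ over the explored edges with $s\in I_u$.

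Conductances add at vertices, so $J$ is continuous and piecewise smooth on $(0,S]$. At most $Q$ explored edges cross any height, and therefore
$$
-J'(s)=\sum_uC_u(s)^2\ge J(s)^2/Q .
$$
It follows that $(1/J)'\ge1/Q$, so $J(s)\le Q/s$. The sum in part 2 is at most $\int_r^S(-J')\le Q/r$. Integrating by parts, the sum in part 3 is at most
$$
\int_0^Ss^2\,(-J'(s))\,ds\le2\int_0^SsJ(s)\,ds\le2QS .\qquad∎
$$

**Proof of Theorem 1.** *The expectation bound.* If $v$ has been queried, then $X_v=\langle p_v,\Pi_Q\xi\rangle=\sum_{u\le v}\sigma_um_u$. This is the integral over $(0,S]$ of the function equal to $m_u/\sigma_u$ on $I_u$, for $u\le v$. By Hölder's inequality,
$$
X_v^4\le\Big(\int_0^Ss^{-2/3}ds\Big)^3\sum_{u\le v}\frac{m_u^4}{\sigma_u^4}\int_{I_u}s^2ds
\le27S\sum_{u}\frac{m_u^4}{\sigma_u^4}\int_{I_u}s^2ds .
$$
The last sum runs over all edges and does not depend on $v$. Lemmas 1 and 2 give
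$$
\mathbb E\max_{i\le Q}X_{v_i}^4\le27S\cdot36\cdot2QS=1944\,QS^2<7^4QS^2 .
$$

*The tail bound.* It suffices to treat deterministic algorithms that query distinct leaves, with $Q$ at most the number of leaves. Then $Z=(Z_1,\dots,Z_Q)$ is standard Gaussian. Both $v_i$ and $e_i$ are functions of $Z_1,\dots,Z_{i-1}$, and
$$
X_{v_i}=\sum_{j\le i}\langle p_{v_i},e_j\rangle Z_j. \tag{3}
$$

Let $E=\{\max_iX_{v_i}\ge y\}$ have positive probability, and let $\mu$ be the law of $Z$ given $E$. Its relative entropy with respect to the standard Gaussian law is $\log(1/\mathbb P(E))$.

Given a standard Gaussian vector $G$, construct $G'\sim\mu$ one coordinate at a time. The coordinate $G'_i$ is the monotone image of $G_i$ that has the conditional law prescribed by $\mu$ given $G'_1,\dots,G'_{i-1}$. Talagrand's (1996) inequality states that the monotone map from the standard Gaussian law to another law on $\mathbb R$ has mean squared displacement at most twice the relative entropy of that law. By the chain rule,
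$$
\mathbb E\|G'-G\|^2\le2\log(1/\mathbb P(E)).
$$

Consider a new algorithm whose $i$-th query is $v_i(G'_1,\dots,G'_{i-1})$. It takes $G_i$ to be the actual Gram–Schmidt coefficient revealed by the answer, and then computes $G'_i$. Its leaf values are given by (3) with $G$ in place of $Z$.

Replacing $G$ by $G'$ in these sums changes each value by at most $\sqrt S\,\|G'-G\|$, and it makes the maximum at least $y$ almost surely. Hence
$$
V(Q)\ge y-\sqrt{2S\log(1/\mathbb P(E))},
$$
which is (1). ∎

**Proof of Proposition 1.** The bound $bN$ is the usual bound on the expected maximum of $2^N$ Gaussians of variance $N$.

For the lower bound, let $k\ge4$ be a power of two with $\Delta:=S/k\ge\alpha$. End each block as soon as its variance reaches $\Delta$. A block and its spare level have total variance below $3\Delta$, so we can form $\lfloor k/3\rfloor\ge k/4$ blocks. Run Algorithm 1 on them with $n=k$ and with two candidates whose paths within the block are disjoint. This uses at most $2k^2/3+1\le k^2$ queries.

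We compute the gain of each selection as a scale factor times an expected Gaussian maximum and add these gains along the path, as Cao et al. (2026) do for per-step noise selection. In a block of variance $\Delta'\ge\Delta$, each error has variance $\nu\le3\Delta$ by (2). The posterior means of the two increments are independent $\mathcal N(0,\Delta'^2/(\Delta'+\nu))$ variables. The expected gain is therefore
$$
\frac{\Delta'}{\sqrt{\Delta'+\nu}}\cdot\frac1{\sqrt\pi}\ge\sqrt{\frac{\Delta}{4\pi}} .
$$
Summing over blocks, the returned leaf $\hat v$ satisfies
$$
\mathbb EX_{\hat v}\ge\sqrt{Sk}/15,\qquad\operatorname{Var}X_{\hat v}\le2S. \tag{4}
$$
The variance bound holds because the gains are independent and each has second moment at most $2\Delta'$.

Let $\kappa=\min\{\sqrt Q,S/\alpha\}$. If $\kappa\ge4$, choose $k\in(\kappa/2,\kappa]$ in (4). Otherwise, query one leaf below each child of the root, which gives $\sqrt{S/\pi}$. In both cases $V(Q)\ge\sqrt{S\kappa}/22$. ∎

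**Proof of Theorem 2.** Part 1 is Theorem 1 with $t=x\sqrt N/2$.

If $x\le1/(44\sqrt\alpha)$, the preceding construction with $Q=\lceil(44x)^4N^2\rceil$ has mean at least $2xN$ and variance at most $2N$. Chebyshev's inequality proves the last assertion of part 2.

For general $x<x_*$, run Algorithm 1 with blocks of $H$ levels, all $2^H$ descendants as candidates, and $n\in[N,2N)$. It uses $O(2^HN^2)$ queries.

Let $\mu_H$ be the expected maximum of the homogeneous tree of depth $H$. The classical law of large numbers for branching random walks gives $\mu_H/H\to b$; see Addario-Berry and Maillard (2020, Section 2). By the Sudakov–Fernique inequality, the best increment in a block has mean at least $\mu_H$ times the smallest $\sigma_k$ in the block.

Selection loses at most twice the largest absolute error. By (2), this loss has mean at most $2b\sqrt{(2\alpha+1)(H+1)}$. Riemann integrability of $\sqrt a$ now gives
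$$
\liminf_{N\to\infty}\frac{\mathbb EX_{\hat v}}N\ge\frac{\mu_H}{H+1}\int_0^1\sqrt a-2b\sqrt{\frac{2\alpha+1}{H+1}} .
$$
This exceeds $x$ for a large fixed $H$. The gains are independent with bounded second moments, so Chebyshev's inequality completes the proof. ∎

**Proof of Proposition 2.** Include the noise variables among the coordinates of $\xi$. The output $\hat v$ is determined by the answers, so $\mathbb EX_{\hat v}=\mathbb E\sum_{u\le\hat v}\sigma_um_u$. This is at most $\sqrt S\,\mathbb E\|\Pi_Q\xi\|\le\sqrt{SQ}$.

For $\nu>0$, represent each query by a pendant edge of resistance $\nu$ with a grounded end. The proof of Lemma 2(1) is unchanged. The function $J$ now starts from zero and has upward jumps of total size at most $Q/\nu$. Between jumps, $-J'=\sum_uC_u(s)^2$. Hence $\sum_u\sigma_u^2(C_u^+)^2\le Q/\nu$. Hölder's inequality and Lemma 1 give
$$
\mathbb EX_{\hat v}\le S^{3/4}\Big(\sum_u\sigma_u^{-2}\,\mathbb Em_u^4\Big)^{1/4}\le S^{3/4}(36Q/\nu)^{1/4}.
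$$

For attainability, choose a power of two $k\in(\kappa/4,\kappa/2]$. Repeat the construction behind (4), estimating each candidate from $\max\{1,\lceil k\nu/S\rceil\}$ direct queries. The error variance is at most $S/k$, and the number of queries is at most $(2k/3)(k\nu/S+1)\le Q$. ∎

## Appendix B: Proofs of the Results in Section 3.3

Throughout this appendix $\sigma_u\equiv1$.

### B.1 Simulating Process Queries

**Proof of Theorem 3(1).** Let $\eta=\varepsilon^2/49$, and choose $g$ with $9N/\eta^2\le2^g<18N/\eta^2$.

*Subtree averages.* Let $\bar X_u$ be the average of all leaves below $u$. For an internal vertex $w$,
$$
\tfrac12(\bar X_{w0}-\bar X_{w1})=\langle h_w,\xi\rangle ,
$$
where, at distance $j$ below $w$, the vector $h_w$ equals $2^{-j}$ on the side of $w0$ and $-2^{-j}$ on the side of $w1$.

The $h_w$ are orthogonal. Indeed, each sums to zero on every level, and the vector of a strict ancestor is constant on each level of its support. Also $\|h_w\|^2=1-2^{-(N-|w|)}$. For a leaf $v$, telescoping gives
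$$
X_v=\bar X_\varnothing+\sum_w\pm\langle h_w,\xi\rangle. \tag{5}
$$
The sum runs over the strict ancestors of $v$, including the root, and the sign is $(-1)^i$ when the path continues to $wi$.

*Estimates.* For $|w|\le N-g-2$ and $i\in\{0,1\}$, let $Y_{wi}$ be the average of the leaves $w\,i\,s\,0\,1\cdots1$ over $s\in\{0,1\}^g$. Then
$$
\widehat D_w:=\tfrac12(Y_{w0}-Y_{w1})=\langle h_w-r'_w+r_w,\xi\rangle .
$$
Here $r'_w$ is the part of $h_w$ at distance more than $g+1$ from $w$, and $r_w$ equals $\pm2^{-g-1}$ on the tails $01\cdots1$.

The $r'_w$ are orthogonal for the same reason as the $h_w$. The $r_w$ have disjoint supports, because the position of the last zero of a tail vertex determines $w$. Moreover $\|r_w\|,\|r'_w\|\le\eta/3$ and $1-\eta/3\le\|h_w\|\le1$. The covariance matrix $\Gamma$ of $\widehat D$ therefore satisfies
$$
(1-\eta)^2I\preceq\Gamma\preceq(1+\eta)^2I .
$$

Sample an independent centered Gaussian vector $U$ with covariance $(1+\eta)^2I-\Gamma\preceq4\eta I$. The variables $D_w=(\widehat D_w+U_w)/(1+\eta)$ are then independent standard Gaussians. Each can be computed from $2^{g+1}=O(N/\varepsilon^4)$ outcome queries.

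*The simulated tree.* Sample further independent standard Gaussians $T_\varnothing$ and $\zeta_u$. For $u=wi$ with $|w|\le N-g-2$, set
$$
\tilde\xi_u=\frac{T_w+(-1)^iD_w}2+\frac{\zeta_u}{\sqrt2},\qquad
T_u=\frac{T_w+(-1)^iD_w}2-\frac{\zeta_u}{\sqrt2}.
$$
On the last $g+1$ levels, set $\tilde\xi_u=\zeta_u$.

The map $(T_w,D_w,\zeta_{w0},\zeta_{w1})\mapsto(\tilde\xi_{w0},T_{w0},\tilde\xi_{w1},T_{w1})$ is orthogonal. By induction on depth, the $\tilde\xi_u$ are independent standard Gaussians, and each $T_u$ is standard Gaussian. Let $\widetilde X$ be the tree with increments $\tilde\xi$. Each local query to $\widetilde X$ needs at most one new $D_w$.

*The error.* We have $\tilde\xi_{wi}=T_w-T_{wi}+(-1)^iD_w$, and
$$
D_w-\langle h_w,\xi\rangle=\langle r_w-r'_w,\xi\rangle+U_w-\eta D_w .
$$
Summing along a path and comparing with (5),
$$
\|\widetilde X_v-X_v\|_{L^2}\le3+2\sqrt{g+1}+(2\eta+2\sqrt\eta)\sqrt N\le5\sqrt{\eta N}
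$$
for large $N$. These $2^N$ differences are centered Gaussians. The expectation of their largest absolute value is at most $5b\sqrt{\eta N(N+1)}\le\varepsilon N$. ∎

### B.2 Simulating Outcome Queries

**Proof of Theorem 3(2).** Assume $N\ge\varepsilon^{-2}$, and fix an algorithm with $Q\le qN^2$ outcome queries. Choose $\ell=C_0\log(eq/\varepsilon)$, with $C_0$ an absolute constant so large that $\ell\ge4$ and $48q\ell^3e^{-\ell}\le\varepsilon^{10}$. Put
$$
\lambda=\ell/\varepsilon,\qquad\gamma=\varepsilon^2/\lambda^2,\qquad r=\lceil\varepsilon^2N\rceil .
$$
Call a non-root vertex $u$ *upper* if $|u|\le N-r$. Since $\min\{C_u,1\}\le2C_u^+$, Lemma 2(2) gives
$$
\sum_{u\text{ upper}}\min\{C_u,1\}^2\le4qN/\varepsilon^2. \tag{6}
$$

*An augmented run.* Run the algorithm on a virtual tree with increments $(\chi_u+\varepsilon\zeta_u)/\sqrt{1+\varepsilon^2}$, where all $\chi_u$ and $\zeta_u$ are independent standard Gaussians.

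Call an upper vertex $u$ *resolved* once a proposed query would raise $C_u$ above $\gamma$. Before answering that query, add $\chi_u$ to the transcript, one resolved vertex at a time. The algorithm does not see these extra entries. By (6), the number of resolved vertices is at most
$$
M:=\frac{4qN}{\varepsilon^2\gamma^2}=4\varepsilon^{-10}\ell^4qN .
$$

The transcript consists of adaptive linear observations of $(\chi,\zeta)$. Let $m_u$ and $1-c_u$ be the conditional mean and variance of $\chi_u$ just before it is revealed, or at the end if it is never revealed.

To bound $c_u$, use the test vector of Lemma 2(1) with value $1$ on the coordinate $\chi_u$ and values $-d_w/\varepsilon$ on the coordinates $\zeta_w$. It is orthogonal to all observations made up to that moment. Hence $c_u$ is at most $\varepsilon^{-2}$ times the conductance at that moment. That conductance is at most $\gamma$ and at most its final value. Consequently
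$$
c_u\le\lambda^{-2},\qquad\sum_{u\text{ upper}}c_u^2\le4qN/\varepsilon^6 .
$$
Lemma 1(2) and the choice of $\ell$ give
$$
\mathbb E\sum_{u\text{ upper}}(m_u-\varepsilon)_+\le48q\ell^3e^{-\ell}\varepsilon^{-9}N\le\varepsilon N. \tag{7}
$$

*The simulator.* An algorithm with increment queries to the real tree $\xi$ can generate a transcript with exactly this law. It samples each outcome answer itself, from its conditional law given the transcript so far. When $u$ is resolved, it queries $\xi_u$ and records
$$
\chi_u=m_u+\sqrt{1-c_u}\,\xi_u .
$$
This entry has the correct conditional law because $\xi_u$ has not been used before. The simulator outputs the queried leaf $\hat v$ of largest virtual value.

Let $R$ be the set of resolved vertices on the path to $\hat v$. Unqueried real increments have conditional mean zero, so $\mathbb E\sum_{u\in R}\xi_u=\mathbb EX_{\hat v}\le W(M)$.

*Comparison of values.* The expected value attained by the original algorithm is nonnegative, so it is at most $\mathbb E\sum_{u\le\hat v}(\chi_u+\varepsilon\zeta_u)$.

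By the Gaussian maximal inequality over all leaves, the terms $\varepsilon\zeta_u$ contribute at most $\varepsilon bN$. The terms $\chi_u$ on the last $r$ levels contribute at most $b\sqrt{rN}\le\sqrt2\,b\varepsilon N$. Conditioning on the transcript, the upper vertices contribute
$$
\mathbb E\sum_{u\le\hat v,\ u\text{ upper}}m_u+\mathbb E\sum_{u\in R}\sqrt{1-c_u}\,\xi_u
\le2\varepsilon N+W(M)+\lambda^{-2}\,\mathbb E\max_v\sum_{u\le v}|\xi_u| ,
$$
where we used (7).

By Gaussian concentration, the last expectation is at most $(\sqrt{2/\pi}+b)N<2N$. Since $\lambda^{-2}\le\varepsilon$ and $(1+\sqrt2)b<3$, the total is at most $W(M)+7\varepsilon N$. ∎

### B.3 The Cost Near the Optimum

The next lemma combines the counting method of Pemantle (2009) with a barrier estimate of the kind proved by Gantert et al. (2011). We prove the form that we need.

**Lemma 3** (Increment queries.) *Fix $\delta\in(0,1)$, and let $\beta=(1-\delta)b\pi^2/(2L^2)$. For all sufficiently large fixed $L$, and for $M=O(N)$,*
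$$
W(M)\le(b-\beta)N+C_\delta L^9e^{-L}(M+N)+o(N).
$$

*Proof.* Put $y_u=\xi_u-(b-\beta)$ and $H=\lceil L^4\rceil$. For a vertex $w$ with $|w|\le N-H$ and a descending path of length $H$ from $w$, take the positive part of the smallest of its $H$ partial sums of $y$. Let $G_w$ be the maximum of this quantity over all such paths.

*Counting.* With $N$ extra queries, we may assume that every edge of the output path is queried. Let $P_0=0,P_1,\dots,P_N$ be its partial sums of $y$, and let $R_k=\min_{j\ge k}P_j$. Then $R_0\le0$ and $R_{k+1}-R_k=(R_{k+1}-P_k)_+$, so
$$
P_N\le\sum_{k<N}(R_{k+1}-P_k)_+ .
$$
For $k\le N-H$, the summand is at most $G_w$, where $w$ is the vertex of the path at depth $k$. Each remaining summand is at most the largest queried $|\xi_u|$, so their total expectation is $o(N)$.

Call $w$ *touched* when an edge within distance $H$ below it is first selected for a query. At that moment $G_w$ is independent of the past. At most $H(M+N)$ vertices are touched, and they include all internal vertices of the output path. Therefore
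$$
\mathbb EP_N\le H(M+N)\,\mathbb EG_\varnothing+o(N).
$$
Since $G_\varnothing\le\max(\xi_0,\xi_1,0)$, we have $\mathbb EG_\varnothing\le L\,\mathbb P(G_\varnothing>0)+e^{-L}$ for large $L$. It remains to show that $\mathbb P(G_\varnothing>0)\le C_\delta He^{-L}$.

*The barrier estimate.* Tilting each $\xi_u$ to $\mathcal N(b,1)$ and using $e^{b^2/2}=2$, the expected number of depth-$k$ paths in an event $A$ is
$$
\widetilde{\mathbb E}\big[\mathbf 1_A\,e^{-bP_k+b\beta k}\big],
$$
where $P$ now has independent $\mathcal N(\beta,1)$ steps.

Brownian motion stays in an interval of length one for time $T$ with probability $O(e^{-\pi^2T/2})$, uniformly in its starting point. Apply Donsker's theorem over $T(L/b)^2$ steps, with $T$ large and fixed. The drift $\beta=O(L^{-2})$ vanishes in this limit. The Markov property then gives, for large $L$ and all $k$,
$$
\widetilde{\mathbb P}\big(0<P_j<L/b\text{ for }1\le j\le k\big)\le C_\delta\exp\Big(-(1-\delta/2)\frac{\pi^2b^2k}{2L^2}\Big).
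$$
Multiplied by $e^{b\beta k}$, the right side becomes $C_\delta\exp(-\delta\pi^2b^2k/(4L^2))$.

A path with $H$ positive partial sums either stays below $L/b$ or first reaches $L/b$ at some step $k\le H$. The expected number of paths of the first kind is at most $C_\delta e^{-\delta\pi^2b^2L^2/4}$. For each $k$, the expected number of depth-$k$ paths making such a first passage is at most $2C_\delta e^{-L}$. Summing proves the claim. ∎

**Proof of Theorem 4.** Fix $\delta\in(0,1/4)$. It suffices to prove both bounds with $2\delta$ in place of $\delta$.

*Lower bound.* Let $q=e^{(1-2\delta)L_\varepsilon}$ and $L=(1-\delta)L_\varepsilon$. In Lemma 3 this gives $\beta=\varepsilon/(1-\delta)\ge(1+\delta)\varepsilon$. Apply Theorem 3(2) with accuracy $\varepsilon^2$, and then Lemma 3:
$$
\limsup_{N\to\infty}\frac{V(qN^2)}N\le b-(1+\delta)\varepsilon+7\varepsilon^2+C_\delta\,\varepsilon^{-O(1)}e^{-\delta L_\varepsilon}.
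$$
For small $\varepsilon$, the right side is below $b-\varepsilon-\delta\varepsilon/2$. By (1), the probability of reaching $(b-\varepsilon)N$ with $qN^2$ queries tends to zero.

*Upper bound.* Beam search of width $K$ replaces each of $K$ vertices by its two children and keeps the best $K$. Bérard and Gouéré (2010) prove that its best value at depth $N$, divided by $N$, converges almost surely to a speed $v_K$. For standard Gaussian increments, their main theorem states that
$$
b-v_K\sim\frac{b\pi^2}{2(\log K)^2}\qquad(K\to\infty).
$$
Starting from $K$ vertices at depth $\lceil\log_2K\rceil$ does not change the speed, and it gives a local algorithm with $O(KN)$ queries.

Take $K=\lceil e^{(1+\delta)L_\varepsilon}\rceil$. For small $\varepsilon$, we have $v_K>b-(1-\delta)\varepsilon$. Simulate beam search by Theorem 3(1) with accuracy $\varepsilon^2$, and query its output. By Markov's inequality, the simulation error exceeds $\delta\varepsilon N$ with probability at most $\varepsilon/\delta$.

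The output therefore has value at least $(b-\varepsilon)N$ with probability at least $1/2$ for small $\varepsilon$ and large $N$. The number of outcome queries is $O(\varepsilon^{-8}KN^2)\le N^2e^{(1+2\delta)L_\varepsilon}$. ∎
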